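\documentclass{article}
\usepackage{amsthm,amsmath,amsfonts}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{{\bf x}}
\newcommand{\bw}{{\bf w}}
\newcommand{\bv}{{\bf v}}
\newcommand{\bu}{{\bf u}}
\newcommand{\one}{{\bf 1}}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\title{A direct proof of the margin bound for condensed nearest neighbor}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Hart's condensed nearest neighbor (CNN) algorithm thins a training set by storing a point only when the points already stored misclassify it. Christiansen bounded the number of stored points by the squared ratio of a radius to a margin, using a reduction to the multiclass perceptron and its convergence theorem. I prove the same bound in one paragraph, from the definitions and the Cauchy--Schwarz inequality.
\end{abstract}

\section{Introduction}
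A nearest neighbor classifier labels a query by copying the label of the closest stored example, or prototype. Each prototype costs memory and search time, so one would like to keep few of them while still labeling the whole training set correctly. Keeping as few as possible is NP-hard \cite{Wilfong}. The oldest heuristic is Hart's condensed nearest neighbor (CNN) algorithm \cite{Hart}. For several later methods, packing arguments bound the output size in terms of the dimension and geometry of the data \cite{GKN,FM,Flores}. For CNN itself, Christiansen \cite[Theorem 2]{Christiansen} proved a bound of another kind: at most $R^2/\delta^2$ prototypes are stored, where $R$ and $\delta$ are the radius and margin of the data under any feature function that imitates the nearest neighbor rule.

This paper gives a simpler proof of that theorem. The original proof, which is the only one I know of, has three parts. An induction shows that the multiclass perceptron never errs twice on the same point. The perceptron is then rewritten into CNN by way of two intermediate algorithms. Finally, Collins's perceptron convergence theorem \cite{Collins} is quoted. I instead attach one vector to each prototype and expand the squared length of their sum, so there is no second algorithm to analyze and no theorem to quote.

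The ingredients have earlier sources. The vectors are the update vectors of \cite{Collins,Christiansen}. Estimating the length of such a sum from both sides is the idea of Block \cite{Block} and Novikoff \cite{Novikoff}; see \cite{MR} for a compact account. Huang, Fayong and Guo \cite{HFG} stressed that this estimate only needs a wrong label scoring at least as high as the true one. My contribution is to apply it to the prototypes directly.

\section{Condensed nearest neighbor}
I use the setting of \cite{Christiansen}. Let $C$ be a finite set of at least two classes, and let $T \subseteq \R^d \times C$ be a training set in which no point carries two labels. For a finite nonempty $Q \subseteq T$, write $C_Q(\bx)$ for the label of the element of $Q$ closest to $\bx$. As in \cite{Christiansen}, this element is assumed unique for the points under consideration.

CNN maintains a set $P$ of \textbf{prototypes}, initially empty, and passes repeatedly through $T$ in any order. It stores the first example it meets. After that, it adds an example $(\bx,c)$ to $P$ exactly when $C_P(\bx) \neq c$. It stops when a whole pass adds nothing. A prototype is its own nearest neighbor, so none is added twice.

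\section{Feature functions}
A \textbf{feature function} is a map $\phi$ from $\R^d \times C$ to a real Hilbert space $H$. The \textbf{difference vectors} of an example $(\bx,c)$ are
\[
\phi(\bx,c) - \phi(\bx,y), \qquad y \in C - \{c\}.
\]
The set $T$ has \textbf{radius at most $R$} if $\|\bv\| \leq R$ for every difference vector $\bv$ of every example in $T$. It is \textbf{separable with margin $\delta > 0$} if some unit vector $\bw^*$ satisfies $\bw^* \cdot \bv \geq \delta$ for all these $\bv$.

A vector is \textbf{restricted} for $Q \subseteq T$ if it is a sum of difference vectors, one for each element of $Q$. The function $\phi$ is \textbf{neighborly} for $T$ if, whenever $\bw$ is restricted for a finite nonempty $Q \subseteq T$ and $\bx$ is a training point, the score $\bw \cdot \phi(\bx,y)$ is maximized at $y = C_Q(\bx)$.\footnote{The definition in \cite{Christiansen} does not explicitly exclude $Q = \emptyset$, where $C_Q$ is undefined. I impose no condition there, and I allow the maximum to be tied. Both conventions can only enlarge the class of neighborly functions.}

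\section{The bound on prototype set size}
The following is Theorem 2 of \cite{Christiansen}.

\begin{theorem}
\label{thm:main}
Let $\Phi$ be the collection of feature functions that are neighborly for $T$. Suppose that under each $\phi \in \Phi$ the set $T$ has radius at most $R_\phi$ and is separable with margin $\delta_\phi$. Then at every moment of every run of CNN,
\[
|P| \leq \inf_{\phi \in \Phi} R_\phi^2/\delta_\phi^2 .
\]
\end{theorem}

\begin{proof}
Fix $\phi \in \Phi$, with its $R$, $\delta$ and $\bw^*$. List the prototypes in order of arrival as $(\bx_1,c_1),\dots,(\bx_m,c_m)$, where we may assume $m \geq 1$. For $k \geq 2$, the point $\bx_k$ was stored because the first $k-1$ prototypes gave it a wrong label $y_k$. Take any $y_1 \neq c_1$, and put $\bv_k = \phi(\bx_k,c_k) - \phi(\bx_k,y_k)$. For $k \geq 2$, the sum $\bv_1 + \dots + \bv_{k-1}$ is restricted for the first $k-1$ prototypes, so at $\bx_k$ it scores $y_k$ at least as high as $c_k$. That is,
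\begin{equation}
\label{eqn:cross}
(\bv_1 + \dots + \bv_{k-1}) \cdot \bv_k \leq 0 .
\end{equation}
By the margin condition, Cauchy--Schwarz, (\ref{eqn:cross}) and the radius condition,
\[
(m\delta)^2
\leq \Big( \bw^* \cdot \sum_k \bv_k \Big)^2
\leq \Big\| \sum_k \bv_k \Big\|^2
= \sum_k \|\bv_k\|^2 + 2 \sum_{j<k} \bv_j \cdot \bv_k
\leq mR^2 .
\]
So $m \leq R^2/\delta^2$ for every $\phi \in \Phi$.
\end{proof}

Note that the partial sums are indexed by prototypes, so they are restricted by construction. In \cite{Christiansen} they are indexed by the perceptron's mistakes, and Lemmas 1 and 2 of that paper are needed to show that these mistakes are distinct and match CNN's. That matching also needs a convention at the first step, where CNN always stores a point but a perceptron with zero weights may guess its label correctly. Above, any wrong label serves as $y_1$.

\section{Conclusion}
Theorem \ref{thm:main} comes down to one fact: the inner products between distinct $\bv_k$ have a nonpositive sum. Appendix \ref{sec:converse} shows that for two classes this fact can be recovered from the statement of the theorem, so any other proof would establish it as well. The argument uses neither the Euclidean metric nor the finiteness of $T$. It therefore covers any metric, online CNN, and any other method that adds one misclassified example at a time.

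\appendix

\section{A converse for two classes}
\label{sec:converse}
Nothing here is used in the proof of Theorem \ref{thm:main}. Let $|C| = 2$ and let $\phi$ be neighborly for $T$. Take the prototype set $P$ and the vectors $\bv_1,\dots,\bv_m$ as in that proof, and put $S = \sum_{j \neq k} \bv_j \cdot \bv_k$. I will derive $S \leq 0$ from the theorem's statement. The idea is to lengthen the $\bv_k$ in new, mutually orthogonal directions.

\begin{lemma}
\label{lem:pad}
For all large $t$ there is a feature function $\phi_t$, neighborly for the training set $P$, under which $P$ has radius at most $R_t$ and is separable with margin $\delta_t$, where
\[
R_t^2/\delta_t^2 = m - S/t + O(t^{-2}) \qquad \text{as } t \to \infty .
\]
\end{lemma}

\begin{proof}
Let $t > \max_k \|\bv_k\|^2$, let $s_k = \sqrt{t - \|\bv_k\|^2}$, and let ${\bf e}_1,\dots,{\bf e}_m$ be the standard basis of $\R^m$. Define $\phi_t$, with values in $H \oplus \R^m$, by
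\[
\phi_t(\bx,y) =
\begin{cases}
(\phi(\bx,y),\, s_k {\bf e}_k) & \text{if } (\bx,y) = (\bx_k,c_k), \\
(\phi(\bx,y),\, {\bf 0}) & \text{if } (\bx,y) \notin P.
\end{cases}
\]
Since there are two classes, the only difference vector of $(\bx_k,c_k)$ is $\bu_k = (\bv_k, s_k {\bf e}_k)$. Consider the scores given by the restricted vector of a nonempty $Q \subseteq P$. Passing from $\phi$ to $\phi_t$ raises the score of $c_k$ at $\bx_k$ by $s_k^2$ for each $(\bx_k,c_k) \in Q$, and changes no other score. At such a point $c_k = C_Q(\bx_k)$ already had the top score, so $\phi_t$ is neighborly for $P$.

The Gram matrix of the $\bu_k$ is $tI + E$, where $E$ has zero diagonal and $E_{jk} = \bv_j \cdot \bv_k$ for $j \neq k$. So we may take $R_t^2 = t$. For large $t$ this matrix is invertible. Let $\one$ be the all-ones vector, and put ${\bf a} = (tI+E)^{-1}\one$ and $\bu = \sum_k a_k \bu_k$. Then $\bu \cdot \bu_k = 1$ for every $k$, and $\|\bu\|^2 = \one^\top {\bf a}$. The unit vector $\bu/\|\bu\|$ thus gives margin $\delta_t = 1/\|\bu\|$, and
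\[
R_t^2/\delta_t^2 = \one^\top (I + E/t)^{-1} \one = m - S/t + O(t^{-2}). \qedhere
\]
\end{proof}

Run on the training set $P$ in its order of arrival, CNN stores all $m$ points. The bound of Theorem \ref{thm:main} for $\phi_t$ then reads $m \leq m - S/t + O(t^{-2})$, which forces $S \leq 0$. Letting $t \to \infty$ in Lemma \ref{lem:pad} also shows that the bound is sharp on the training set $P$.

\end{document}
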